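\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bb}{\bm\beta}
\newcommand{\w}{\mathbf w}
\newcommand{\s}{\mathbf s}
\newcommand{\vv}{\mathbf v}
\newcommand{\y}{\mathbf y}
\newcommand{\HH}{\mathbf H}
\newcommand{\A}{\mathbf A}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Prox}{\mathrm{Prox}}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\title{A Sanov Theorem and Exact Error Exponents at Two Speeds\\ for High-dimensional Regularized Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Salehi, Abbasi and Hassibi showed that, when the numbers of samples and features are comparable, the regularized logistic regression (RLR) estimate typically looks like a proximal operator applied to a noisy copy of the true parameter. We determine how unlikely every other behavior is. For Gaussian features and any separable convex penalty with a unique minimizer, smooth or not, the empirical distribution of the estimate satisfies a full large deviation principle with an explicit variational rate function. Matching upper and lower bounds also hold for discontinuous performance measures, such as the number of false discoveries under the $\ell_1$ penalty. We then compare the law of the entire estimate with product measures, from above and from below. The comparison extends the original limit theorem to all Borel performance measures of polynomial growth. It also shows that the $\ell_q$ error with $q>2$ deviates at the slower speed $p^{2/q}$, where $p$ is the dimension, and gives its exponent in closed form.
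\end{abstract}

\section{Introduction}
Logistic regression converts a linear score into the probability of a binary outcome, and it is a standard tool in medicine, the social sciences and engineering. When the number of features $p$ is comparable to the number of samples $n$, the likelihood is usually penalized, either to stabilize the fit or to select variables.

The typical behavior of such a fit is now well understood. A user with a single data set also needs to know how often the fit is atypical. The mean-squared error could be twice its predicted value, for example, or too many irrelevant features could be selected. Such probabilities decay quickly with the dimension, and this paper computes their exponents.

\subsection{Prior work}
Sur and Cand\`es~\cite{SC} described the maximum likelihood estimate when $n/p\to\delta$. Salehi, Abbasi and Hassibi~\cite[Theorem 1]{SAH} extended the description to separable convex penalties. Assuming that a system of six equations has a unique solution, they obtained the limit in probability of $p^{-1}\sum_j\Psi(\hat\beta_j,\beta_j^*)$ for locally Lipschitz $\Psi$.

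Later work added data-driven adjustments~\cite{Bel} and universality in the design~\cite{Han}. Unique solvability was proved for unpenalized problems in~\cite{KB}, and for a finite-size version of the equations with general convex penalties in~\cite{ZLTL}. For the least-squares Lasso, exponential concentration with unspecified constants is known~\cite{MM}. None of these results identifies an exponent. Large deviations of the optimal loss in linear regression are computed by statistical-physics methods in~\cite{BCCV}.

The closest work uses the Kac--Rice formula. Maillard, Ben Arous and Biroli~\cite{MBB} combined it with Sanov's theorem to count the critical points of smooth empirical risks on the sphere. Asgari, Montanari and Saeed~\cite{AMS} proved an exponential \emph{upper} bound on the expected number of non-degenerate local minima with given empirical laws, for smooth losses and penalties. For convex problems they showed that the bound singles out the proximal law. They leave a matching lower bound open. The bound was reduced to finite dimensions in~\cite{MS,MBoB}, and an extension to non-smooth penalties is listed as an open direction in~\cite{ZLTL}. The form of our rate function, and the idea of finding its zero through relative entropies, come from this line of work.

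\subsection{Summary of contributions}
We keep the model of~\cite{SAH} and strengthen its main theorem in three ways.
\begin{enumerate}
\item We prove matching large deviation bounds for the empirical distributions of the coefficients and of the fitted values (Theorem~\ref{t:ldp}). Neither smoothness nor strong convexity of the penalty is needed, and the test functions of the coefficients may be discontinuous.
\item We obtain the limit of~\cite{SAH} for every Borel $\Psi$ of polynomial growth of order $q\ge2$, with failure probability $\exp(-cp^{2/q})$ (Theorem~\ref{t:lln}).
\item We bound the law of the whole estimate by product measures on both sides. This resolves events that are invisible at speed $p$, and gives the exact exponent of the $\ell_q$ error at speed $p^{2/q}$ (Theorem~\ref{t:slow}).
\end{enumerate}
The proofs start from an exact formula for the law of the sum of the estimate and its subgradient. This sum is Minty's parametrization~\cite{Min}. Augmenting the Lasso by its subgradient to obtain a density was proposed by Zhou~\cite{Zhou} for fixed designs.

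\section{Preliminaries}
\subsection{Notations}
Scalar functions act entrywise on vectors. We write $\Prox_g(x)=\arg\min_z\{g(z)+(z-x)^2/2\}$. The standard normal density and tail function are $\phi$ and $Q$, relative entropy is $\KL$, and a law is identified with its density. Constants $c,C>0$ do not depend on $p$ and may change between occurrences. A sequence satisfies the large deviation principle (LDP) with lower semicontinuous rate $I$ if $p^{-1}\log\PP(\cdot\in\mathcal B)$ has lower limit at least $-\inf_{\mathcal B}I$ for open $\mathcal B$, and upper limit at most $-\inf_{\mathcal B}I$ for closed $\mathcal B$.

\subsection{Mathematical Setup}
Let $n=\lfloor\delta p\rfloor$ with $\delta>0$, and let $\rho(t)=\log(1+e^t)$. The entries $\beta_1^*,\beta_2^*,\dots$ are i.i.d.\ with law $\Pi$ and second moment $\kappa^2\in(0,\infty)$. The samples are independent, with $\mathbf x_i\sim\mathcal N(0,\mathbf I_p/p)$ and $\PP(y_i=1\mid\mathbf x_i)=\rho'(\mathbf x_i^T\bb^*)$. For $\lambda\ge0$ and a convex $f:\R\to\R$, the RLR estimate is
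\begin{equation}\label{e:rlr}
\hat\bb\in\arg\min_{\bb}\ \frac1n\sum_{i=1}^n\big[\rho(\mathbf x_i^T\bb)-y_i\mathbf x_i^T\bb\big]+\frac\lambda p\sum_{j=1}^pf(\beta_j).
\end{equation}
If $\lambda f$ is affine we assume $\delta>1$, since otherwise the system of~\cite{SAH} has no solution. We call the penalty \emph{coercive} if $\lambda f(b)\to\infty$ as $|b|\to\infty$.

Almost surely there is at most one minimizer (Lemma~\ref{l:kr}). Events that involve $\hat\bb$ include its existence. All probabilities are conditional on $\bb^*$. Each statement holds for almost every sequence $(\beta_j^*)$, with a null set that may depend on the test functions.

Define
\[
b(w)=\Prox_{\lambda f}(w),\qquad s(w)=w-b(w),\qquad J(w)=b'(w)\in[0,1],
\]
with $J=0$ where the derivative does not exist. The map $w\mapsto(b,s)$ is a Lipschitz bijection onto the graph of $\lambda\partial f$. Optimality in~\eqref{e:rlr} means that $\hat\bb=b(\hat\w)$, where
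$\hat\w=\hat\bb+\frac pn\sum_i\mathbf x_i\big(y_i-\rho'(\mathbf x_i^T\hat\bb)\big)$.

\section{Main Results}
\subsection{A nonlinear system and a rate function}\label{s:rate}
Let $\beta\sim\Pi$ and standard normals $Z,Z_1,Z_2$ be independent, and let $Y\sim\mathrm{Ber}(\rho'(\kappa Z_1))$. Put
\begin{equation}\label{e:prox}
\Gamma=\Prox_{\lambda f/\chi}\Big(\frac{\theta\beta+rZ/\sqrt\delta}{\chi}\Big),\qquad
U=\Prox_{\gamma\rho}(\kappa\alpha Z_1+\sigma Z_2+\gamma Y),\qquad V=Y-\rho'(U).
\end{equation}
The unknowns are $\alpha,\theta\in\R$ and $\sigma,\gamma,\chi,r>0$, and the equations are
\begin{equation}\label{e:sys}
\begin{aligned}
\E[\beta\Gamma]&=\kappa^2\alpha,&\E[Z\Gamma]&=\gamma r\sqrt\delta,&\E\Gamma^2&=\kappa^2\alpha^2+\sigma^2,\\
\E V^2&=r^2,&\E[Z_1V]&=\kappa(\theta-\chi\alpha),&\E[Z_2V]&=-\chi\sigma.
\end{aligned}
\end{equation}
This is the system of~\cite{SAH} with $\chi=1/(\sigma\tau)$; see Appendix~\ref{s:sys}.

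Atypical behavior is described by a pair of laws. A \emph{coefficient law} $\mu$ is a law of $(\beta,W)$ with $\beta\sim\Pi$, $\E W^2<\infty$, and a conditional density of finite entropy $\Ent(\mu)=-\E\log\mu(W|\beta)$. With $b,s,J$ evaluated at $W$, set
\[
\alpha=\frac{\E[\beta b]}{\kappa^2},\qquad\sigma^2=\E(b-\alpha\beta)^2,\qquad\omega=(\kappa\alpha,\sigma),\qquad
m=\Big(\frac{\E[\beta s]}\kappa,\ \frac{\E[(b-\alpha\beta)s]}\sigma\Big).
\]
Let $\nu_0$ be the law of $((Z_1,Z_2),Y)$. A \emph{sample law} $\nu$ is a law of $(A,Y)\in\R^2\times\{0,1\}$ with $\KL(\nu\|\nu_0)<\infty$. Under $\nu$, set
\[
U=\omega\cdot A,\qquad V=Y-\rho'(U),\qquad D=\rho''(U),\qquad r^2=\E V^2 .
\]
Here $\kappa A_1$ represents a true score and $U$ a fitted one. The pair $(\mu,\nu)$ is \emph{admissible} if
\[
\sigma>0,\qquad\mu(J>0)>0,\qquad\mu(J=1)<\delta,\qquad\E_\nu[AV]=m .
\]
Its cost is
\begin{equation}\label{e:I}
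I(\mu,\nu)=\delta\,\KL(\nu\|\nu_0)-\Ent(\mu)+\frac12\log\frac{2\pi r^2}\delta+\frac{\delta(\E s^2-|m|^2)}{2r^2}-\Phi,
\end{equation}
where
\[
\Phi=\inf_{\chi>0}\sup_{\gamma\ge0}L(\chi,\gamma),\qquad
L(\chi,\gamma)=\E_\mu\log(1-J+\chi J)+\delta\,\E_\nu\log(1+\gamma D)-\delta\gamma\chi .
\]

\subsection{Large deviations of regularized logistic regression}
Fix countably many Borel functions $\Psi_l(w,\beta)$ and continuous functions $\Xi_l(u,z,y)$ such that
\[
|\Psi_l|\le C_l(1+b(w)^2+\beta^2),\qquad|\Xi_l|\le C_l(1+|u|+|z|).
\]
Let $T_p$ list the averages $p^{-1}\sum_j\Psi_l(\hat w_j,\beta_j^*)$ and $n^{-1}\sum_i\Xi_l(\mathbf x_i^T\hat\bb,\mathbf x_i^T\bb^*,y_i)$. Let $T(\mu,\nu)$ list the means $\E_\mu\Psi_l(W,\beta)$ and $\E_\nu\Xi_l(U,\kappa A_1,Y)$. In the product topology, define the lower semicontinuous function
\[
I_T(t)=\inf\Big\{\liminf_kI(\mu_k,\nu_k):\ (\mu_k,\nu_k)\text{ admissible},\ T(\mu_k,\nu_k)\to t\Big\}.
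\]
For a law $\pi$ on $\R^2$, define $I_*(\pi)$ in the same way, requiring instead that the law of $(b,\beta)$ under $\mu_k$ converge weakly to $\pi$. Finally, let $I_\infty=\delta\log2$ if $\liminf_{|b|\to\infty}f(b)/b^2=0$, and $I_\infty=\infty$ otherwise.

\begin{theorem}\label{t:ldp}
\begin{enumerate}
\item[(a)] For every open $\mathcal O$, closed $\mathcal C$ and $M<\infty$,
\begin{align*}
\liminf_p\tfrac1p\log\PP(T_p\in\mathcal O)&\ge-\inf_{\mathcal O}I_T,\\
\limsup_p\tfrac1p\log\PP(T_p\in\mathcal C,\ \|\hat\bb\|\le M\sqrt p)&\le-\inf_{\mathcal C}I_T.
\end{align*}
\item[(b)] If the penalty is coercive, the upper and lower limits of $p^{-1}\log\PP(\|\hat\bb\|>M\sqrt p)$ both tend to $-I_\infty$ as $M\to\infty$.
\item[(c)] Let $\lambda>0$ and let $f$ have a unique minimizer $b_0$. The empirical distribution of $(\hat\beta_j,\beta_j^*)_{j\le p}$ satisfies the LDP in the weak topology. Its rate is $I_*$, except at the law of $(b_0,\beta)$, where it is $\min(I_*,I_\infty)$.
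\end{enumerate}
\end{theorem}

The zero of the rate function is the law found in~\cite{SAH}.

\begin{theorem}\label{t:lln}
The system~\eqref{e:sys} has at most one solution, and it has one if the penalty is coercive. Suppose it has a solution $(\bar\alpha,\bar\sigma,\bar\gamma,\bar\theta,\bar\chi,\bar r)$, and let $\bar\Gamma$ be the corresponding variable in~\eqref{e:prox}. Let $q\ge2$ and $\E|\beta|^q<\infty$, and let $\Psi$ be Borel with $|\Psi(b,\beta)|\le C(1+|b|^q+|\beta|^q)$. For each $\varepsilon>0$ there is $c>0$ such that, for large $p$,
\[
\PP\Big(\Big|\frac1p\sum_{j=1}^p\Psi(\hat\beta_j,\beta_j^*)-\E\Psi(\bar\Gamma,\beta)\Big|\le\varepsilon\Big)\ge1-\exp(-cp^{2/q}).
\]
\end{theorem}

\begin{rem}[Assumptions]
No growth condition is stated in~\cite{SAH}, but some condition is needed for the limit to be defined. We do not treat growth faster than polynomial. We claim no novelty for unique solvability, which parallels~\cite{KB,AMS,ZLTL}; its proof is included for completeness.
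\end{rem}

\subsection{Comparison with product measures and the slower speed}
Consider the conditional density
\begin{equation}\label{e:mu}
\mu_{\chi,\theta,r}(w|\beta)=\frac{\sqrt\delta}r(1-J+\chi J)\,\phi(\xi),\qquad\xi=\frac{\sqrt\delta}r(s+\chi b-\theta\beta).
\end{equation}
Under it $\xi$ is standard normal, and $b$ is the variable $\Gamma$ of~\eqref{e:prox} with $Z=\xi$. Let $\mathbb Q_{\chi,\theta,r}$ be the product of the laws $\mu_{\chi,\theta,r}(\cdot|\beta_j^*)$, $j\le p$, and let $\bar\mu=\mu_{\bar\chi,\bar\theta,\bar r}$.

\begin{theorem}\label{t:slow}
Suppose that~\eqref{e:sys} has a solution.
\begin{enumerate}
\item[(a)] For every neighborhood $\mathcal N$ of $(\bar\chi,\bar\theta,\bar r)$ there are $c,C$ such that, for large $p$ and all Borel $\mathcal B\subset\R^p$,
\[
\PP(\hat\w\in\mathcal B)\le p^C\sup_{\mathcal N}\mathbb Q_{\chi,\theta,r}(\mathcal B)+e^{-cp}.
\]
\item[(b)] Let $p^{-1/2}\log p\le\varepsilon_p\to0$. Consider the $\w$ at which the empirical means of $\beta^2$, $\beta b$, $b^2$, $\beta s$, $bs$, $s^2$ and $J/(1-J+\bar\chi J)$ are within $\varepsilon_p$ of their $\bar\mu$-means. For large $p$, the density of $\hat\w$ on this set is at least $e^{-Cp\varepsilon_p^2}\prod_j\bar\mu(w_j|\beta_j^*)$.
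\item[(c)] Let $q>2$ and $\E|\beta|^q<\infty$, and suppose $2f(b)/b^2\to\varrho\in[0,\infty)$ as $|b|\to\infty$. For every $t>0$,
\[
\lim_{p\to\infty}\frac1{p^{2/q}}\log\PP\Big(\frac1p\|\hat\bb-\bb^*\|_q^q\ge\E|\bar\Gamma-\beta|^q+t\Big)=-\frac{\delta(\bar\chi+\lambda\varrho)^2}{2\bar r^2}\,t^{2/q}.
\]
\end{enumerate}
\end{theorem}

The three theorems are proved in the Appendix. The law of $\hat\w$ is an integral of a Gaussian density times an expected determinant, over a set cut out by two constraints. We estimate the determinant and the constraints from both sides, up to polynomial factors. This precision is what reaches the slower speed.

\section{RLR with $\ell_2^2$-regularization}
Let $f(b)=b^2/2$ and $\lambda>0$. Then $s=\lambda b$, $J=1/(1+\lambda)$ and $m=\lambda\omega$. Let $\mu^\perp$ be the law of $(\beta,(b-\alpha\beta)/\sigma)$. Evaluating $\Phi$ with~\eqref{e:saddle} below gives
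\[
I=\delta\KL(\nu\|\nu_0)+\KL(\mu^\perp\|\Pi\otimes\mathcal N(0,1))+\frac12\log\frac{e\delta r^2}{\sigma^2}+\max_{\gamma>0}\big\{\log\gamma-\delta\lambda\gamma-\delta\E\log(1+\gamma D)\big\}.
\]
This has the form of the upper-bound functional in~\cite{MS}, where the label noise is conditioned on. Here $\|\hat\bb\|^2\le Cp$ always holds, so Theorem~\ref{t:ldp}(a) is a full LDP for every $T_p$. The limit in Theorem~\ref{t:slow}(c) is $-t^{2/q}/(2\bar\sigma^2)$.

\subsection{Unstructured case}
For $\lambda=0$ and $\delta>1$, Theorem~\ref{t:ldp}(a) applies to the maximum likelihood estimate. Theorems~\ref{t:lln} and~\ref{t:slow} apply above the threshold for its existence, where the system is solvable~\cite[Theorem 2.7]{KB}.

\section{Sparse Logistic Regression}
Let $f(b)=|b|$ and $\lambda>0$. Then $J=\mathbf 1\{|w|>\lambda\}$, and $k=\E J$ is the fraction of selected features. For an admissible pair,
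\[
\Phi=k\log\frac k{e\delta}+\min_{\gamma>0}\big\{\delta\E\log(1+\gamma D)-k\log\gamma\big\}.
\]

\subsection{Large errors}
By Theorem~\ref{t:ldp}(b), the mean-squared error exceeds any fixed level with probability at least $2^{-n-o(n)}$, whatever the value of $\lambda$. The reason is that a few features can separate the labels by chance. Under the $\ell_2^2$ penalty, in contrast, the error is bounded. The limit in Theorem~\ref{t:slow}(c) is now $-\delta\bar\chi^2t^{2/q}/(2\bar r^2)$.

\subsection{Support recovery}
In~\cite{SAH} the support is estimated by thresholding $\hat\bb$ at a positive level. We can use the exact support.

\begin{cor}\label{c:supp}
Let $T_p=p^{-1}\big(\#\{j:\hat\beta_j\ne0,\beta_j^*=0\},\ \#\{j:\hat\beta_j\ne0,\beta_j^*\ne0\}\big)$. It satisfies the LDP with rate $I_T$ away from the origin and $\min(I_T(0),\delta\log2)$ at the origin. The only zero of the rate is
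\[
\Big(2\,\Pi(\{0\})\,Q(\lambda\sqrt\delta/\bar r),\ \ \PP\big(\beta\ne0,\ |\bar\theta\beta+\bar rZ/\sqrt\delta|>\lambda\big)\Big).
\]
\end{cor}
\begin{proof}
The support has at most $\|s(\hat\w)\|^2/\lambda^2$ elements. So the proof of Theorem~\ref{t:ldp}(c) applies, with the origin as the exceptional point. Theorem~\ref{t:lln} identifies the zero.
\end{proof}

\section{Conclusion and Future Directions}
The proximal law of RLR is the zero of an exact rate function, which governs the empirical distribution at speed $p$. The $\ell_q$ errors with $q>2$ deviate through a single large coordinate at speed $p^{2/q}$. For non-coercive penalties we have not found the exact cost of an unbounded estimate. Correlated features and multi-class models also remain open, because our determinant expansion relies on independent columns and a scalar score.

\appendix
\section*{Appendix}
\section{A Kac--Rice Formula for Non-smooth Penalties}
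A \emph{configuration} is a triple $(\w,\A,\y)\in\R^p\times\R^{n\times2}\times\{0,1\}^n$, and its \emph{rows} are the pairs $(a_i,y_i)$. We define its $\alpha,\sigma,\omega,m,r,\hat L,\hat\Phi$ by applying Section~\ref{s:rate} to the empirical laws of $(\beta_j^*,w_j)$ and of the rows. We set $m_2=0$ if $\sigma=0$. In such finite-sample formulas, including $\nu_0$, the symbols $\delta$ and $\kappa$ mean $n/p$ and $\kappa_p=\|\bb^*\|/\sqrt p>0$. Write $u_i,v_i,D_i$ for the values of $U,V,D$ in row $i$, and $\mathbf b=b(\w)$, $\s=s(\w)$.

Let $\HH$ have rows $\mathbf h_i=\sqrt p\,\mathbf x_i$. Let $\mathbf E=\mathbf E(\w)$ have the orthonormal columns $\bb^*/\|\bb^*\|$ and $(\mathbf b-\alpha\bb^*)/(\sigma\sqrt p)$. If $\sigma=0$, choose the second column measurably and orthogonal to $\bb^*$ and $\s$. Put $\mathbf P=\mathbf I-\mathbf E\mathbf E^T$. For $\A=\HH\mathbf E$ we have $u_i=\mathbf x_i^T\mathbf b$ and $m=\mathbf E^T\s/\sqrt p$, and the optimality condition is
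\begin{equation}\label{e:F}
F:=\delta\sqrt p\,\s-\HH^T\vv=0 .
\end{equation}

Let $\psi_\omega(a,y)=a\,(y-\rho'(\omega\cdot a))$. In terms of the margin $t=(2y-1)\,\omega\cdot a$,
\[
\det\partial_a\psi_\omega=v(v-Du)=\rho'(-t)^2\,(1-t\rho'(t)).
\]
This has a single zero $t_0>0$, which is simple. A row with margin $t_0$ is called \emph{critical}. For a function $\Theta\ge0$ of the rows, define $\int_{\Sigma=z}\Theta$ as follows. Sum $\Theta/|\det\partial_a\psi_\omega(a_1,y_1)|$ over the non-critical first rows that solve $\sum_i\psi_\omega(a_i,y_i)=z$. Then integrate over the other rows against Lebesgue and counting measure.

\begin{lem}\label{l:kr}
Let $p\ge3$. Almost surely~\eqref{e:rlr} has at most one minimizer. For every Borel set $\mathcal B$ of configurations,
\begin{gather*}
\PP\big((\hat\w,\HH\mathbf E(\hat\w),\y)\in\mathcal B\big)=\frac{n^2}p\int d\w\int_{\Sigma=nm}\mathbf 1_{\mathcal B}\,\mathcal K,\\
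\mathcal K=\Delta\,\Big(\frac{2\pi r^2}\delta\Big)^{-\frac{p-2}2}\exp\Big(-\frac{\delta(\|\s\|^2-p|m|^2)}{2r^2}\Big)\prod_i\nu_0(a_i,y_i).
\end{gather*}
Here $\Delta=\E\det(\mathbf I-\mathbf J+\tilde\HH^T\mathbf D\tilde\HH\mathbf J/n)$, with $\mathbf J=\mathrm{diag}(J(w_j))$, $\mathbf D=\mathrm{diag}(D_i)$, and, for a standard Gaussian matrix $\mathbf G$,
\[
\tilde\HH=\A\mathbf E^T+\vv\mathbf t^T+\Big(\mathbf I-\frac{\vv\vv^T}{\|\vv\|^2}\Big)\mathbf G\mathbf P,\qquad\mathbf t=\frac{\delta\sqrt p\,\mathbf P\s}{\|\vv\|^2}.
\]
\end{lem}
\begin{proof}
Fix $\y$ and $\mathbf h_2,\dots,\mathbf h_n$. Let $\ell$ be $n$ times the objective with the first loss removed. Suppose $\mathbf h_1=c\mathbf h$, $c>0$, has a minimizer $\bb$ with a critical first row. With $\mathbf g=(2y_1-1)\mathbf h/\sqrt p$, this gives $c\rho'(-t_0)\mathbf g\in\partial\ell(\bb)$ and $\mathbf g^T\bb=t_0/c$. If the same holds for $c'$, monotonicity of $\partial\ell$ yields $(c-c')(1/c-1/c')\ge0$, so $c=c'$. The $\sigma$-compact set of such $\mathbf h_1$ meets each ray at most once, and is therefore null.

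The map $F$ is smooth in $(\mathbf h_1,\mathbf b,\s)$. We have $|\det\partial_{\mathbf h_1}F|=|v_1|^{p-2}|\det\partial_a\psi_\omega(a_1,y_1)|$ and, for almost every $\w$,
\[
\partial_\w F=\delta\sqrt p\,(\mathbf I-\mathbf J+\HH^T\mathbf D\HH\mathbf J/n).
\]
The determinant of this matrix is nonnegative by~\eqref{e:cb} below. By the implicit function theorem, the non-critical zeros of $F$ form a countable disjoint union of Borel pieces of graphs of Lipschitz maps $\w\mapsto\mathbf h_1$. These maps have Jacobian $\det\partial_\w F/|\det\partial_{\mathbf h_1}F|$.

Apply to each piece the area formula $\int g\,|\det\partial\eta|\,d\w=\int\sum_{\eta(\w)=\mathbf h}g(\w)\,d\mathbf h$, valid for Lipschitz $\eta$ and Borel $g\ge0$~\cite[\S3.3]{EG}. It shows first that almost every $\mathbf h_1$ has countably many minimizers, hence at most one by convexity. It also turns the integral over $\mathbf h_1$ into an integral over $\w$.

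For fixed $\w$, \eqref{e:F} splits into two equations. The first is $\sum_i\psi_\omega(a_i,y_i)=nm$, which we solve for $a_1$. The second is $\mathbf P\HH^T\vv=\delta\sqrt p\,\mathbf P\s$, which determines $\mathbf P\mathbf h_1$. The normal density of $\mathbf P\mathbf h_1$, divided by $|v_1|^{p-2}$, is the density of $\mathbf P\HH^T\vv$ at $\delta\sqrt p\,\mathbf P\s$ given everything else. Integrating over $\mathbf P\mathbf h_2,\dots,\mathbf P\mathbf h_n$ gives the $\mathcal N(0,nr^2\mathbf P)$ density at that point, times the conditional mean of the determinant. The conditional law of $\HH$ is that of $\tilde\HH$. Collecting constants proves the formula.
\end{proof}

\section{Useful Mathematical Tools}
\begin{lem}\label{l:phi}
Regard $\Phi$ as a function of $\delta$, of the law of $J$ (weak topology), and of the law of $U$ (Wasserstein metric $W_1$). It is upper semicontinuous, concave in the law of $J$, and $\delta$-Lipschitz in the law of $U$. It equals $-\infty$ if $\PP(J=1)>\delta$, and is finite and continuous where $\PP(J=1)<\delta$. If also $\PP(J>0)>0$, the equations
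\begin{equation}\label{e:saddle}
\E\frac{\chi J}{1-J+\chi J}=\delta\,\E\frac{\gamma D}{1+\gamma D}=\delta\gamma\chi
\end{equation}
have a unique positive solution. It depends continuously on the data, and $\Phi=L(\chi,\gamma)\le L(t\chi,\gamma/t)$ for all $t>0$.
\end{lem}
\begin{proof}
The function $u\mapsto\log(1+\gamma\rho''(u))$ is $1$-Lipschitz for every $\gamma$, and $\sup_\gamma L$ is continuous and affine in the law of $J$. This proves the first three claims.

The maximizer $\gamma(\chi)$ is $0$ for $\chi\ge\E D$, and otherwise solves $\E[D/(1+\gamma D)]=\chi$. The derivative of $\sup_\gamma L$ in $\log\chi$ is the first term of~\eqref{e:saddle} minus the second, evaluated at $\gamma(\chi)$. It is nondecreasing, strictly so on $(0,\E D)$, and tends to $\PP(J=1)-\delta$ as $\chi\downarrow0$. For $\chi\ge\E D$ it is nonnegative, and positive if $\PP(J>0)>0$. So when $\PP(J=1)<\delta$, the infimum can be restricted to a compact interval, uniformly for nearby data. This gives the remaining claims except the last inequality. For that, $L(t\chi,\gamma/t)$ is convex in $\log t$ and stationary at $t=1$.
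\end{proof}

Assume from now on that $|\omega|$ is bounded. The last four rows are \emph{pinned} if their labels are $1$ and their $a_i$ lie in small fixed discs around $(0,0),(0,0),(1,0),(0,1)$, in that order. Then $|v_{n-3}|\ge1/4$, and the $3\times3$ matrix with rows $(a_i,v_i)$, $i\ge n-2$, has least singular value at least $c$.

\begin{lem}\label{l:det}
(a) If $\|\w\|^2+\|\A\|_F^2\le Kp$ and $r\ge1/K$, then $\Delta\le p^Ce^{p\hat\Phi}$.

(b) Fix $\chi,\gamma>0$ with $\gamma\chi<1$, and let $1/p\le\varepsilon_p\to0$. Suppose the last four rows are pinned, and the empirical versions of the first two terms of~\eqref{e:saddle} are $\delta\gamma\chi+O(\varepsilon_p)$. Then $\Delta\ge p^{-C}\exp(p\hat L(\chi,\gamma)-Cp\varepsilon_p^2)$ for large $p$.
\end{lem}
\begin{proof}
By the Cauchy--Binet formula,
\begin{equation}\label{e:cb}
\det(\mathbf I-\mathbf J+\HH^T\mathbf D\HH\mathbf J/n)=\sum_kn^{-k}\sum_{|R|=|S|=k}\det(\HH_{RS})^2\prod_{i\in R}D_i\prod_{j\in S}J_j\prod_{j\notin S}(1-J_j).
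\end{equation}
The block $\tilde\HH_{RS}$ has the law of $N+\Sigma_1^{1/2}G\Sigma_2^{1/2}$, where $G$ is standard Gaussian and
\[
N=[\A_R,\vv_R][\mathbf E_S,\mathbf t_S]^T,\qquad\Sigma_1=I-\vv_R\vv_R^T/\|\vv\|^2,\qquad\Sigma_2=I-\mathbf E_S\mathbf E_S^T .
\]
Distinct minors of $G$ are orthogonal in $L^2$. Hence $\E\det(N+G)^2=\sum_j(k-j)!\,e_j$, where $e_j$ is the sum of the squared $j\times j$ minors of $N$. Moreover $\sum_je_j=\det(I+N^TN)$, and $e_j=0$ for $j>3$. Rescaling, and using continuity in $\Sigma_2$, we get for invertible $\Sigma_1$
\[
((k-3)_+)!\,\Omega\le\E\det(\tilde\HH_{RS})^2\le k!\,\Omega,\qquad\Omega=\det\Sigma_1\,\det(\Sigma_2+N^T\Sigma_1^{-1}N).
\]
Let $c_k$ and $d_k$ be the coefficients of $x^k$ in $\prod_j(1-J_j+xJ_j)$ and $\prod_i(1+xD_i)$.

(a) We have $\Omega\le\det(\Sigma_1+NN^T)\le(1+\|N\|^2)^3\le p^C$, and the resulting bound extends to singular $\Sigma_1$ by continuity. Thus $\Delta\le p^C\sum_kk!\,n^{-k}c_kd_k$. Given $\chi>0$, take $\gamma=k/(n\chi)$ and use
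\[
c_k\le\chi^{-k}\prod_j(1-J_j+\chi J_j),\qquad d_k\le\gamma^{-k}\prod_i(1+\gamma D_i),\qquad k!\le e(k+1)(k/e)^k .
\]
The $k$th term is then at most $e(k+1)\exp(p\hat L(\chi,\gamma))$. Take the supremum over $\gamma$ and then the infimum over $\chi$.

(b) Keep only the sets $R$ that contain the last three rows and omit row $n-3$. For these, $\det\Sigma_1\ge1/(16n)$ and $N^T\Sigma_1^{-1}N\succeq N^TN\succeq c\,\mathbf E_S\mathbf E_S^T$, so $\Omega\ge c/n$. Hence $\Delta\ge p^{-C}k!\,n^{-k}c_kd'_{k-3}$ for $k\ge3$, where $d'$ is formed from the first $n-4$ rows.

A mode of a sum of independent Bernoulli variables is within $1$ of the mean, and an integer mean is a mode~\cite{Dar}. Let $k$ be a mode for the success probabilities $\chi J_j/(1-J_j+\chi J_j)$. Then $k/n=\gamma\chi+O(\varepsilon_p)$ and
\[
c_k\ge(p+1)^{-1}\chi^{-k}\prod_j(1-J_j+\chi J_j).
\]
Choose $\gamma'$ with $\sum_{i\le n-4}\gamma'D_i/(1+\gamma'D_i)=k-3$. Near $\gamma$, this sum has derivative at least $cn$ in $\log\gamma'$, so $\log(\gamma'/\gamma)=O(\varepsilon_p)$. Using the mode again,
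\[
d'_{k-3}\ge n^{-1}\gamma'^{\,3-k}\prod_{i\le n-4}(1+\gamma'D_i).
\]
As a function of $\log\gamma'$, the logarithm of the right side is stationary at the chosen point and has second derivative at most $n$. Replacing $\gamma'$ by $\gamma$ therefore costs at most $e^{Cp\varepsilon_p^2}$. Finally, $k!\,(n\gamma\chi)^{-k}\ge e^{-n\gamma\chi}$.
\end{proof}

Call a density on $\R^2\times\{0,1\}$ \emph{light} if it is at most $Ke^{-|a|^2/4}$, for a fixed $K$.

\begin{lem}\label{l:rows}
(a) If $\nu$ is light and $\Theta\ge0$ depends only on rows $4,\dots,n$, then $\int_{\Sigma=z}\Theta\prod_{i\le3}\nu(a_i,y_i)\le C\int\Theta$ for every $z$.

(b) Let densities $\nu_p\to\nu$ in $L^1$ have bounded second moments, let $\omega_p\to\omega$, and let $\E_{\nu_p}\psi_{\omega_p}-m_p=O(\varepsilon_p)$ with $\varepsilon_p\to0$. Then there are uniformly bounded $\nu_p$-centered functions $g_p$ and vectors $\zeta_p=O(\varepsilon_p)$ such that $\psi_{\omega_p}$ has mean $m_p$ under $\tilde\nu_p=(1+\zeta_p\cdot g_p)\nu_p$, for large $p$.

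(c) Suppose also that the $\nu_p$ are light and $\varepsilon_p\ge p^{-1/2}\log p$. Take finitely many functions of a row, which may depend on $p$ but are uniformly bounded on the support of $\nu_p$. Let $\mathcal G$ be the set where the last four rows are pinned and the averages of these functions over the other rows are within $C\varepsilon_p$ of their $\nu_p$-means. For large $p$,
\[
\int_{\Sigma=nm_p}\mathbf 1_{\mathcal G}\prod_{i\le n-4}\nu_p(a_i,y_i)\ge e^{-Cp\varepsilon_p^2}.
\]
\end{lem}
\begin{proof}
(a) Let $h$ be the density of $\psi_\omega$ under $\nu$. For each $y$ the map $\psi_\omega$ is at most two-to-one, because $t\rho'(-t)$ has only one critical point. Hence
\[
\int h^{3/2}\le C\sum_y\int e^{-3|a|^2/8}\,(1+e^t)\,|1-t\rho'(t)|^{-1/2}\,da .
\]
Outside the strip $|t-t_0|\le t_0/2$ the last factor is bounded. The strip contributes at most $C|\omega|^{-1}e^{-c/|\omega|^2}$, and is empty if $\omega=0$. So $\|h\|_{3/2}\le C$, and Young's inequality gives $h*h*h\le C$ everywhere. The integral over the first three rows is a value of $h*h*h$.

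(b) Under $\nu$ the vector $\psi_\omega$ has a density, so its covariance is nonsingular. Thus $\mathrm{Cov}_\nu(\psi_\omega,g)$ is invertible for $g=\psi_\omega\mathbf 1\{|a|\le R\}$ with $R$ large. Take $g_p=g-\E_{\nu_p}g$ and solve the linear equation for $\zeta_p$.

(c) Let $h_p$ be the density of $\psi_{\omega_p}$ under $\tilde\nu_p$. Its third moments are bounded, and its covariance has a nonsingular limit. The bound $\|h_p\|_{3/2}\le C$ gives $\|\hat h_p\|_3\le C$ for the characteristic function. Together with tightness, it also gives $\sup_{|z|\ge\eta}|\hat h_p(z)|\le1-c_\eta$ for each $\eta>0$. The Fourier proof of the local limit theorem~\cite[XV.5]{Fel} therefore applies uniformly in $p$, and yields
\[
h_p^{*(n-4)}\big((n-4)m_p+O(1)\big)\ge c/n .
\]
Add $g_p$ to the given functions. By (a) and Hoeffding's inequality, the rows for which some average is more than $\varepsilon_p$ from its $\tilde\nu_p$-mean contribute at most $Ce^{-c\log^2p}=o(1/n)$. On the remainder, the averages satisfy the conditions of $\mathcal G$ and $\prod_i(1+\zeta_p\cdot g_p)\le e^{Cn\varepsilon_p^2}$. Integrate over the pinned rows to conclude.
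\end{proof}

\begin{lem}\label{l:vol}
Let $\varphi_1=w^2,\varphi_2,\dots$ be Borel with $|\varphi_l|\le C_l(1+\beta^2+w^2)$, and let $\tau(\w)$ list their empirical means. Put
\[
S(\tau)=\inf_{\mathcal O\ni\tau\ \mathrm{open}}\ \limsup_p\tfrac1p\log\mathrm{Leb}\{\w:\tau(\w)\in\mathcal O\}.
\]
For almost every $(\beta_j^*)$ and every $\tau$ with $S(\tau)>-\infty$, there are coefficient laws $\mu_k$ with $\E_{\mu_k}\varphi_l\to\tau_l$ for all $l$ and $\liminf_k\Ent(\mu_k)\ge S(\tau)$.
\end{lem}
\begin{proof}
By a diagonal argument it suffices to treat a finite vector $\varphi$. Let $\Lambda(\zeta)=\E\log\int e^{\zeta\cdot\varphi(\beta,w)}dw$. Chernoff's bound and the strong law give $S(\tau)\le\Lambda(\zeta)-\zeta\cdot\tau$ for all rational $\zeta$. The convex function $\Lambda$ is finite near $(-1,0,\dots,0)$, so the inequality extends to all $\zeta$.

Jensen's inequality, together with the choice $\mu(w|\beta)\propto e^{\zeta\cdot\varphi}\mathbf 1\{|w|\le R\}$ for $R\to\infty$, shows that $\Lambda(\zeta)=\sup_\mu\{\zeta\cdot\E_\mu\varphi+\Ent(\mu)\}$. By the Fenchel--Moreau theorem, $\inf_\zeta\{\Lambda(\zeta)-\zeta\cdot\tau\}$ is therefore the upper semicontinuous hull of the concave function $\tau\mapsto\sup\{\Ent(\mu):\E_\mu\varphi=\tau\}$. This proves the claim.
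\end{proof}

\section{Proof of Theorem~\ref{t:ldp}}
We use repeatedly that $\PP(\|\HH\|>K\sqrt n)\le e^{-c_Kp}$, where $c_K\to\infty$ as $K\to\infty$.

\subsection{The upper bound}
Let $\mathcal A$ be the countable set of $a\in\R$ for which $\{b(w)=a\beta,\ \beta\ne0\}$ has positive $\Pi\otimes\mathrm{Leb}$ measure. In Lemma~\ref{l:vol} take the functions
\[
w^2,\ \beta b,\ b^2,\ \beta s,\ bs,\ s^2,\quad\Psi_l,\ J^l,\ \min(s^2,l)\ \ (l\ge1),\quad\mathbf 1\{b=a\beta\}\ \ (a\in\mathcal A).
\]
If $\|\hat\bb\|\le M\sqrt p$ and $\|\HH\|\le K\sqrt n$, then $\|\s\|\le K\sqrt p$ by~\eqref{e:F}, and $\|\A\|_F^2\le2K^2n$. The triple formed by $\tau(\w)$, $m$ and the empirical law of rows $4,\dots,n$ then lies in a compact metrizable set. On this set, weak and $W_1$ convergence agree.

By compactness it suffices to bound the probability of small neighborhoods of one point $(\tau,m,\nu)$. We may assume that the point is a limit, along some sequence $p\to\infty$, of configurations with $\sum_i\psi_\omega(a_i,y_i)=nm$. It then determines $\alpha,\sigma,\omega$, a number $r>0$, laws for $J$ and $U$, and a value $t$ of the test vector. It also satisfies $\E_\nu\psi_\omega=m$.

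Apply Lemma~\ref{l:kr}. Bound $\Delta$ by Lemmas~\ref{l:det}(a) and~\ref{l:phi}, and remove the constraint by Lemma~\ref{l:rows}(a). Use Sanov's theorem for rows $4,\dots,n$; replacing $\kappa_p$ by $\kappa$ in $\nu_0$ costs $e^{o(p)}$. As the neighborhood shrinks, the exponent is bounded in the limit by $-I^\circ$, where
\[
I^\circ=\delta\KL(\nu\|\nu_0)-S(\tau)+\frac12\log\frac{2\pi r^2}\delta+\frac{\delta(\tau_{s^2}-|m|^2)}{2r^2}-\Phi .
\]
It remains to show that $I_T(t)\le I^\circ$ when $I^\circ<\infty$, and then to let $K\to\infty$.

\subsection{Approximation by admissible pairs}\label{s:approx}
Fix a product coefficient law $\mu'$ with $\mu'(J=1)<\delta$ and $\mu'(J>0)>0$. One exists because $b$ is onto, and $s$ is non-constant unless $\lambda f$ is affine.

\emph{The case $\sigma>0$.} Take $\mu_k$ from Lemma~\ref{l:vol}, and put $\mu_{k,\epsilon}=(1-\epsilon)\mu_k+\epsilon\mu'$. Since $\Phi>-\infty$, the limiting law of $J$ has mass at most $\delta$ at $1$. After mixing, this mass is less than $\delta$, and the same holds under $\mu_{k,\epsilon}$ for large $k$.

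Let $\epsilon\to0$ with $k=k(\epsilon)$ large enough. The quantities $\omega$, $m$, $\E s^2$ and $\E\Psi_l$ converge to those of the point. By concavity and Lemma~\ref{l:phi}, the lower limits of $\Ent$ and $\Phi$ are at least $S(\tau)$ and the value of $\Phi$ at the point.

Next condition $\nu$ on $\{|a|\le k,\ \nu(a,y)\le k\}$, and restore the constraint $\E[AV]=m$ by Lemma~\ref{l:rows}(b). The resulting sample laws converge to $\nu$ in $W_1$, and their relative entropies converge to $\KL(\nu\|\nu_0)$. These admissible pairs show that $I_T(t)\le I^\circ$.

\emph{The case $\sigma=0$.} The $\mu_k$ have bounded relative entropy with respect to $\Pi\otimes\mathcal N(0,1)$. A subsequence therefore converges on all bounded Borel functions to some $\mu$. Lower semicontinuity of $\KL(\cdot\|\Pi\otimes\mathcal N(0,R))$, with $R\to\infty$, gives $\Ent(\mu)\ge S(\tau)$. Since $\E_{\mu_k}(b-\alpha\beta)^2\to0$, we have $b=\alpha\beta$ under $\mu$, and so $\alpha\in\mathcal A$. By uniform integrability, the $\mu$-means of $\Psi_l$, of $\beta s$ and of all bounded $\varphi_l$ are the corresponding entries of $\tau$.

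In particular, in the configurations that converge to the point, $\mathbf d=\mathbf b-\alpha\bb^*$ is supported on a set $N$ of size $o(p)$. Here $\alpha$ is the limiting value. Uniform integrability of the $(\beta_j^*)^2$ gives $|\mathbf d^T\bb^*|=o(\sqrt p)\|\mathbf d\|$. So either the configuration has $m_2=0$, or the second column of $\mathbf E$ is $\mathbf d/\|\mathbf d\|+o(1)$. Consequently, for every $l$,
\[
m_2^2\le\limsup_p\|\s_N\|^2/p\le\tau_{s^2}-\E_\mu\min(s^2,l).
\]
Thus $\tau_{s^2}-|m|^2\ge\E_\mu s^2-m_1^2$.

In $\nu$, replace $A_2$ by an independent standard normal variable. This keeps the law of $(U,A_1,Y)$, does not increase $\KL$, and gives $\E[AV]=(m_1,0)$. Under $(1-\epsilon)\mu+\epsilon\mu'$, the quantity $\sigma^2$ is of exact order $\epsilon$ while $\sigma m_2=O(\epsilon)$, so $m\to(m_1,0)$. The previous construction, with $\mu_k\equiv\mu$, now gives $I_T(t)\le I^\circ$.

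\subsection{The lower bound}
The construction in Section~\ref{s:approx}, with $\mu_k\equiv\mu$, also applies to an admissible pair. It therefore suffices to treat pairs in which $\nu$ is bounded and has compact support. Countably many such pairs, with dense values of $(T,I)$, are enough, so a single null set serves for all of them.

Fix such a pair with $T(\mu,\nu)\in\mathcal O$, and let $(\chi,\gamma)$ solve~\eqref{e:saddle}. We may assume that $\mathcal O$ involves finitely many tests. Let $\mathcal W_p$ be the set of $\w$ at which the empirical means of
\[
\beta^2,\ \beta b,\ b^2,\ \beta s,\ bs,\ s^2,\ \frac{J}{1-J+\chi J},\ \log(1-J+\chi J),\ \log\mu(w|\beta)
\]
and of the relevant $\Psi_l$ are within $\varepsilon_p$ of their $\mu$-means. By the strong law and Fubini's theorem, $\mathcal W_p$ has probability at least $1/2$ under $\bigotimes_j\mu(\cdot|\beta_j^*)$ if $\varepsilon_p\to0$ slowly enough. Hence $\mathrm{Leb}(\mathcal W_p)\ge e^{p\Ent(\mu)-o(p)}$.

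For $\w\in\mathcal W_p$, apply Lemma~\ref{l:rows}(c) with $\nu_p=\nu$. Use the functions $V^2$, $D/(1+\gamma D)$, $\log(1+\gamma D)$, $\max(\log(\nu/\nu_0),-R)$ and the relevant $\Xi_l$. The lemma holds along every sequence of such $\w$, and hence uniformly. On $\mathcal G$ the test vector lies in $\mathcal O$, and $\Delta\ge e^{p\Phi-o(p)}$ by Lemma~\ref{l:det}(b). Given $\eta>0$, for large $R$ and $p$ we therefore have
\[
\mathcal K\ge e^{-p(I(\mu,\nu)+\Ent(\mu)+\eta)}\prod_{i\le n-4}\nu(a_i,y_i)\quad\text{on }\mathcal G .
\]
Lemma~\ref{l:kr} now gives $\PP(T_p\in\mathcal O)\ge e^{-p(I(\mu,\nu)+2\eta)}$. This proves (a).

\subsection{Unbounded estimates}
Let the penalty be coercive, and normalize $\min f=f(b_0)=0$. Comparison with $\bb=0$ shows that the average loss and the average penalty at $\hat\bb$ are bounded. Hence $\|\hat\bb\|_1\le C_1p$, where we take $C_1\ge2+|b_0|$. If $I_\infty=\infty$, then also $\|\hat\bb\|^2\le Cp$, and (b) follows. Assume therefore that $I_\infty=\delta\log2$.

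Let $\mathcal E_M=\{\mathbf e:\|\mathbf e\|=1,\ \|\mathbf e\|_1\le C_1\sqrt p/M\}$ and $\zeta_i(\mathbf e)=(2y_i-1)\mathbf h_i^T\mathbf e$. Write $o_M(1)$ for a quantity that vanishes as $p\to\infty$ and then $M\to\infty$. We use two facts.
\begin{itemize}
\item Each $\mathbf e\in\mathcal E_M$ is within $C_1/\sqrt M$ of a $\lceil p/M\rceil$-sparse vector. So for fixed $\eta$, the set $\mathcal E_M$ contains an $\eta$-net of size $e^{o_M(1)p}$.
\item Uniform integrability gives $|\mathbf e^T\bb^*|/\sqrt p=o_M(1)$ on $\mathcal E_M$. Generating the labels from the part of $\bb^*$ orthogonal to $\mathbf e$ changes each with probability $o_M(1)$. So the i.i.d.\ variables $\zeta_i(\mathbf e)$ are within $o_M(1)$ of $\mathcal N(0,1)$ in total variation.
\end{itemize}

\emph{Upper bound in (b).} If $\|\hat\bb\|>M\sqrt p$, then $\hat{\mathbf e}=\hat\bb/\|\hat\bb\|\in\mathcal E_M$, and the bound on the loss gives $\sum_i\zeta_i(\hat{\mathbf e})_-\le Cn/M$. When $\|\HH\|\le K\sqrt n$, some net point has $\sum_i(\zeta_i)_-\le\eta'n$, where $\eta'=C/M+K\eta$. Chernoff's bound with parameter $\eta'^{-1/2}$ shows that, for a fixed net point, this has probability at most $(1/2+o(1))^n$ as $\eta'\to0$ and $M\to\infty$. Take a union bound.

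\emph{Lower bound in (b).} Choose $B$ with $|B|\ge M^2$ and $f(B)/B^2\le M^{-3}$. Let $\bb'$ have $\lceil M^2p/B^2\rceil$ entries equal to $B$, and the rest equal to $b_0$. Its norm is at least $M\sqrt p$, its average penalty is $o_M(1)$, and its direction $\mathbf e$ lies in $\mathcal E_M$. With probability $(1/2-o_M(1))^n$, all $\zeta_i(\mathbf e)\ge M^{-1/2}$. The objective at $\bb'$, and hence the loss at $\hat\bb$, is then $o_M(1)$. By Jensen's inequality the average margin of $\hat\bb$ tends to infinity with $M$. This average is at most $K\|\hat\bb\|/\sqrt p$ when $\|\HH\|\le K\sqrt n$. Fix $K$ so that the latter fails with probability at most $3^{-n}$. This proves (b).

\emph{Collapse.} We claim that for every $\varepsilon>0$,
\begin{equation}\label{e:collapse}
\lim_{M\to\infty}\limsup_p\tfrac1p\log\PP\big(\|\hat\bb\|>M\sqrt p,\ \|s(\hat\w)\|^2>\varepsilon p\big)=-\infty .
\end{equation}
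For a fixed $\mathbf e$, the probability that $|\zeta_i|\le2\sqrt\eta$ in at least $\varepsilon'n$ rows is at most $2^n(2\sqrt\eta)^{\varepsilon'n}$. Suppose this happens at no net point, and $\|\HH\|\le K\sqrt n$. Then at most $(\varepsilon'+K^2\eta)n$ rows have $|\zeta_i(\hat{\mathbf e})|\le\sqrt\eta$. At most $Cn/(M\sqrt\eta)$ rows have $\zeta_i(\hat{\mathbf e})<-\sqrt\eta$. All the other rows have $|v_i|\le e^{-M\sqrt\eta}$. For small $\eta$ and large $M$ this gives $\|\vv\|^2\le3\varepsilon'n$, and so $\|\s\|^2\le3K^2\varepsilon'p$ by~\eqref{e:F}. Choosing $K,\varepsilon',\eta,M$ in this order proves~\eqref{e:collapse}.

\emph{Proof of (c).} The penalty is coercive, so the empirical distributions lie in a fixed compact set. Apply (a) to a countable convergence-determining family of bounded continuous functions of $(b,\beta)$. As the minimizer of $f$ is unique, $|b-b_0|\ge\eta$ implies $|s|\ge c_\eta>0$. By~\eqref{e:collapse}, the event $\|\hat\bb\|>M\sqrt p$ therefore contributes, as $M\to\infty$, only to neighborhoods of the law of $(b_0,\beta)$. By (b) it contributes there at rate exactly $I_\infty$. \qed

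\section{Proof of Theorem~\ref{t:lln} for $q=2$}
\subsection{A decomposition of the rate}
Take a pair with $\sigma>0$ and $\E[AV]=m$, and numbers $\chi,\gamma>0$. Put $\theta=m_1/\kappa+\chi\alpha$ and $G=A_2-\gamma V/\sigma$. Let
\[
\nu_{\omega,\gamma}(A,Y)=\nu_0((A_1,G),Y)\,(1+\gamma D),\qquad\Upsilon=\frac{m_2+\chi\sigma}r-\frac{\gamma r}\sigma .
\]
Since $\partial G/\partial A_2=1+\gamma D$, this is the density under which $((A_1,G),Y)\sim\nu_0$. With $\xi$ as in~\eqref{e:mu},
\[
\E\xi^2=\frac\delta{r^2}\big(\E s^2-|m|^2+(m_2+\chi\sigma)^2\big),\qquad\E G^2=\E A_2^2-\frac{2\gamma m_2}\sigma+\frac{\gamma^2r^2}{\sigma^2}.
\]
Substituting these gives an identity that also holds for empirical laws:
\begin{multline}\label{e:id}
\delta\E\log\nu_0-\frac12\log\frac{2\pi r^2}\delta-\frac{\delta(\E s^2-|m|^2)}{2r^2}+L(\chi,\gamma)\\
=\E\log\mu_{\chi,\theta,r}+\delta\E\log\nu_{\omega,\gamma}+\frac\delta2\Upsilon^2 .
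\end{multline}
For an admissible pair, start from the solution of~\eqref{e:saddle} and move along $(t\chi,\gamma/t)$. Then $\Upsilon$ increases strictly from $-\infty$ to $\infty$. Call the point where it vanishes \emph{balanced}. At that point $L\ge\Phi$ by Lemma~\ref{l:phi}, so
\begin{equation}\label{e:kl}
I(\mu,\nu)\ge\KL(\mu\|\mu_{\chi,\theta,r})+\delta\KL(\nu\|\nu_{\omega,\gamma})\ge0 .
\end{equation}
The equation $\Upsilon=0$ gives $\E[\xi b]=\gamma r\sqrt\delta$ and $\E[GV]=-\chi\sigma$. Thus, at the balanced point, \eqref{e:prox} and~\eqref{e:sys} hold exactly with $(b,\xi,A_1,G)$ in place of $(\Gamma,Z,Z_1,Z_2)$.

\subsection{The nonlinear system}\label{s:sys}
The symmetry $(Z_1,Z_2,Y)\mapsto(-Z_1,-Z_2,1-Y)$ changes the signs of $U$ and $V$. Each of the last three expectations in~\eqref{e:sys} is thus twice its part on $\{Y=0\}$. On that event $U=P:=\Prox_{\gamma\rho}(\kappa\alpha Z_1+\sigma Z_2)$ and $\gamma V=P-\kappa\alpha Z_1-\sigma Z_2$. Stein's lemma gives
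\[
\E[Z_2V]=-\sigma\E\frac D{1+\gamma D},\qquad\E[Z_1V]=-\frac{2\kappa}\gamma\E[\rho''(-\kappa Z_1)P]-\kappa\alpha\,\E\frac D{1+\gamma D}.
\]
These identities turn~\eqref{e:sys} into the system of~\cite{SAH}.

Stein's lemma also gives $\E[Z\Gamma]=(r/\sqrt\delta)\,\E[J/(1-J+\chi J)]$. So a solution satisfies~\eqref{e:saddle} for $\bar\mu$ and $\bar\nu=\nu_{\bar\omega,\bar\gamma}$. In particular $\bar\mu(J=1)\le\delta\bar\gamma\bar\chi<\delta$ and $\bar\mu(J>0)>0$. Both $m$ and $\E[AV]$ equal $(\kappa(\bar\theta-\bar\chi\bar\alpha),\ \bar\gamma\bar r^2/\bar\sigma-\bar\chi\bar\sigma)$. Hence $(\bar\mu,\bar\nu)$ is admissible, and $(\bar\chi,\bar\gamma)$ is its balanced point.

For uniqueness, build two solutions, primed and unprimed, on the same variables. Put $s=\theta\beta+rZ/\sqrt\delta-\chi\Gamma\in\lambda\partial f(\Gamma)$ and $\Gamma_\perp=(\Gamma-\alpha\beta)/\sigma$. Using $U=\kappa\alpha Z_1+\sigma Z_2+\gamma V$ and~\eqref{e:sys},
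\[
\E[\Gamma s']-\E[UV']=\gamma(rr'-\E VV')+\chi'\sigma\sigma'(1-\E\Gamma_\perp\Gamma'_\perp)\ge0,
\]
with equality when the two solutions coincide. Therefore
\[
\E(\Gamma-\Gamma')(s-s')+\E(U-U')(\rho'(U)-\rho'(U'))\le0 .
\]
Monotonicity forces $U=U'$ and $V=V'$. Since $V$ is bounded and nonzero, $\alpha,\sigma,\gamma$ agree. The last three equations then determine $r,\chi,\theta$.

\subsection{Pairs of vanishing cost}\label{s:zero}
Consider admissible pairs with $I\to0$ and $\E b^2$ bounded, each taken at its balanced point. By~\eqref{e:kl}, the laws of $(\beta,\xi)$ and $(A_1,G,Y)$ converge in relative entropy to those of $(\beta,Z)$ and $(Z_1,Z_2,Y)$. They therefore converge in total variation, with uniformly integrable squares. We show that the parameters cannot degenerate.

First, $\gamma r\sqrt\delta=\E[\xi(b-\alpha\beta)]\le C\sigma$. So $U=\kappa\alpha A_1+\sigma G+\gamma V$ is bounded in $L^2$, which gives $r\ge c$ and $\gamma\le C\sigma$.

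Suppose $\sigma\to0$ along a subsequence. Then $V-Y+\rho'(\kappa\alpha A_1)\to0$ in $L^2$, so $\chi\sigma=-\E[GV]\to0$. Hence $s=m_1\beta/\kappa+r\xi/\sqrt\delta+o(1)$ and $b=\alpha\beta+o(1)$ in $L^2$, with $m_1$ bounded. With probability bounded away from zero, $b$ would then stay in a fixed interval while $s$ exceeded any given level. This contradicts the local boundedness of $\partial f$.

Thus $\sigma\ge c$, so $\chi$ and $\theta$ are bounded. Pass to a convergent subsequence. The last three equations of~\eqref{e:sys} hold in the limit, and they give $\chi=\E[D/(1+\gamma D)]>0$. The first three then pass to the limit as well. They give $\gamma>0$, because $\Gamma$ is nondecreasing and non-constant in $Z$. So the limit solves~\eqref{e:sys}.

The densities $\mu_{\chi,\theta,r}$ and $\nu_{\omega,\gamma}$ converge pointwise. By Scheff\'e's lemma and~\eqref{e:kl}, the pairs converge to $(\bar\mu,\bar\nu)$ in total variation. Since $b^2$ and $|A|$ are uniformly integrable, $T(\mu,\nu)\to T(\bar\mu,\bar\nu)$.

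\subsection{Solvability implies a bounded estimate}\label{s:bdd}
Suppose that~\eqref{e:sys} has a solution. We show that $\PP(\|\hat\bb\|\le M\sqrt p)\ge1-e^{-cp}$ for some $M$. Let $\mathcal L(\bb,\mathbf u)$ be the objective in~\eqref{e:rlr} with $u_i$ in place of $\mathbf x_i^T\bb$. Define
\[
\mathcal S=\{(\bb,\mathbf u):\|\bb\|=M\sqrt p,\ \mathcal L(\bb,\mathbf u)\le\mathcal L(0,0)\}.
\]
By convexity it suffices to show that no point of $\mathcal S$ has $\mathbf u=\HH\bb/\sqrt p$.

Write $\bb=\alpha\bb^*+\bb_\perp$ with $\bb_\perp\perp\bb^*$ and $\|\bb_\perp\|=\sigma\sqrt p$. Condition on $\mathbf z=\HH\bb^*/\sqrt p$ and $\y$. Gordon's inequality~\cite{Gor,TOH} concerns a min-max over compact sets of $\vv^T\HH\bb_\perp$ plus a continuous function. It bounds the probability that this is at most $0$ by twice the same probability with $\vv^T\HH\bb_\perp$ replaced by $\|\bb_\perp\|\mathbf g^T\vv-\|\vv\|\tilde{\mathbf g}^T\bb_\perp$. Here $\mathbf g,\tilde{\mathbf g}$ are independent standard normal vectors. Apply it to $\max_{\|\vv\|\le1}\vv^T(\HH\bb/\sqrt p-\mathbf u)$, on compact sets that exhaust $\mathcal S$. It remains to exclude points of $\mathcal S$ with
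\[
\|\mathbf d\|\le R\sqrt n,\qquad\text{where }\mathbf d=\mathbf u-\alpha\mathbf z-\sigma\mathbf g,\quad R=\tilde{\mathbf g}^T\bb_\perp/\sqrt{np}.
\]

Build $\bar{\mathbf b},\bar\s$ from $(\bb^*,\tilde{\mathbf g})$, and $\bar{\mathbf u},\bar\vv$ from $(\mathbf z,\mathbf g,\y)$, using~\eqref{e:prox} at the solution. Let $\hat r=\|\bar\vv\|/\sqrt n$. The following estimates hold with probability $1-e^{-c_Mp}$, by concentration of finitely many averages, and the constants $C$ do not depend on $M$. We have $R\le CM$. By~\eqref{e:sys} and the Cauchy--Schwarz inequality,
\begin{align*}
\bar\s^T\bb/p&\ge\kappa^2\alpha(\bar\theta-\bar\chi\bar\alpha)-\bar\chi\bar\sigma\sigma+\hat rR-1,\\
\bar\vv^T\mathbf u/n&\le\kappa^2\alpha(\bar\theta-\bar\chi\bar\alpha)-\bar\chi\bar\sigma\sigma+\bar\vv^T\mathbf d/n+1 .
\end{align*}
Also $\lambda f(\beta_j)\ge\bar s_j\beta_j-C(1+\bar b_j^2+\bar s_j^2)$, and $\rho(u)-y_iu\ge c_i|u|-\bar v_iu$ with $c_i=\rho'(-|\bar u_i|)$. Hence
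\[
\frac1n\sum_ic_i|u_i|+\big(\hat rR-\bar\vv^T\mathbf d/n\big)\le C .
\]
Both terms are nonnegative. The bound on the second gives $\|\mathbf d-R\bar\vv/\hat r\|^2\le CMn$. So $|u_i|\le M$ and $|d_i|\le CM$, and thus $|\alpha z_i+\sigma g_i|/M\le C$, in all but a fraction $o_M(1)$ of the rows.

But $(\alpha z_i+\sigma g_i)/M$ is the projection of the standard normal pair $(z_i/\kappa_p,g_i)$ on a unit vector. Each of four unit discs placed far out on the coordinate half-axes contains a fixed positive fraction of these pairs. On one of the discs the projection exceeds $C$. For large $M$ this is a contradiction.

\subsection{Conclusion of the proof}\label{s:concl}
Include $b^2$ among the tests. On $\{\|\hat\bb\|\le M\sqrt p,\ \|\HH\|\le K\sqrt n\}$, the vector $T_p$ lies in a compact set. For a coercive penalty and large $M,K$, this event has probability tending to one, by Theorem~\ref{t:ldp}(b). So $I_T$ has a zero, and Section~\ref{s:zero} produces a solution of~\eqref{e:sys}.

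Whenever a solution exists, Section~\ref{s:zero} shows that $I_T$ can vanish only at $T(\bar\mu,\bar\nu)$. It is therefore bounded away from zero on compact sets that omit this point. By Theorem~\ref{t:ldp}(a) and Section~\ref{s:bdd}, $T_p$ lies in any given neighborhood of $T(\bar\mu,\bar\nu)$ with probability at least $1-e^{-cp}$. \qed

\section{Proof of Theorem~\ref{t:slow}, and of Theorem~\ref{t:lln} for $q>2$}
On $\{\|\w\|^2\le Cp\}$, replacing $n/p$ by $\delta$ in the product of the densities~\eqref{e:mu} changes it by a bounded factor. We do so without further comment.

\subsection{Parts (a) and (b)}
Apply Section~\ref{s:concl} to the tests $\beta b$, $b^2$, $J^l$, $v^2$, $zv$, $uv$ and to bounded continuous functions of $u$. Outside an event of probability $e^{-cp}$, we have $\|\w\|^2+\|\A\|_F^2\le Cp$. In addition $\omega,m,r$ and the empirical laws of $J$ and $U$ are as close as we wish to their limits. By Lemma~\ref{l:phi}, the empirical balanced point then exists, and $(\chi,\gamma,\theta,r)$ is close to $(\bar\chi,\bar\gamma,\bar\theta,\bar r)$. Lemma~\ref{l:det}(a) and~\eqref{e:id} give
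\[
\mathcal K\le p^C\prod_j\mu_{\chi,\theta,r}(w_j|\beta_j^*)\prod_i\nu_{\omega,\gamma}(a_i,y_i).
\]
The logarithm of the right side is $Cp$-Lipschitz in $(\chi,\gamma,\theta,r)$. At the cost of a constant factor, we may replace it by its sum over a fixed grid of mesh $1/p$, which has $O(p^4)$ points. For each grid point, $\omega$ depends only on $\w$, and $\nu_{\omega,\gamma}$ is a light probability density. So the integral over the rows is at most $C$ by Lemma~\ref{l:rows}(a). Lemma~\ref{l:kr} now gives (a).

For (b), we have $(\kappa_p,\omega,m)=(\kappa,\bar\omega,\bar m)+O(\varepsilon_p)$. Apply Lemma~\ref{l:rows}(c) with $\nu_p=\nu_{\omega,\bar\gamma}$ and the functions $V^2$ and $D/(1+\bar\gamma D)$. By~\eqref{e:prox}, their $\nu_p$-means and that of $\psi_\omega$ are locally Lipschitz in $(\kappa_p,\omega)$. On $\mathcal G$, therefore, $r=\bar r+O(\varepsilon_p)$ and Lemma~\ref{l:det}(b) applies at $(\bar\chi,\bar\gamma)$. Dropping $\Upsilon^2\ge0$ in~\eqref{e:id} gives
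\[
\mathcal K\ge e^{-Cp\varepsilon_p^2}\prod_j\mu_{\bar\chi,\theta,r}(w_j|\beta_j^*)\prod_{i\le n-4}\nu_p(a_i,y_i).
\]
The value $\theta=m_1/\kappa_p+\bar\chi\alpha$ maximizes the first product, so we may replace it by $\bar\theta$. At $(\bar\chi,\bar\theta,\bar r)$ the empirical mean of $\xi^2$ is $1+O(\varepsilon_p)$. The logarithm of the product thus has $r$-derivative $O(p\varepsilon_p)$ between $r$ and $\bar r$, and replacing $r$ by $\bar r$ costs $e^{Cp\varepsilon_p^2}$. Integrating over $\mathcal G$ proves (b).

\subsection{Upper bounds at the slower speed}
The mechanism is the single big jump of~\cite{Nag}. For i.i.d.\ standard normals $Z_j$, any $u,\eta>0$, and $R$ large enough,
\begin{equation}\label{e:jump}
\PP\Big(\sum_{j\le p}|Z_j|^q\mathbf 1\{|Z_j|>R\}\ge(u+\eta)p\Big)\le\exp\Big(-\big(\tfrac12-o(1)\big)(up)^{2/q}\Big).
\end{equation}
Indeed, by Hoeffding's inequality the terms with $|Z_j|\le\log p$ sum to less than $\eta p$, except with probability $\exp(-cp/\log^{2q}p)$. The other terms sum to at most $(\sum_jZ_j^2\mathbf 1\{|Z_j|>\log p\})^{q/2}$. The inner sum has bounded exponential moments of every order below $1/2$.

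Let $N_j=|b(w_j)-\beta_j^*|$. Under $\mathbb Q_{\chi,\theta,r}$ we have $s_j+\chi b_j=\theta\beta_j^*+rZ_j/\sqrt\delta$. Uniformly on a small neighborhood $\mathcal N$, this gives $N_j\le a'|Z_j|+C(1+|\beta_j^*|)$ for some $a'$. Under the hypothesis of (c), convexity gives $s/b\to\lambda\varrho$ as $|b|\to\infty$. In that case $a'$ can be taken arbitrarily close to
\[
a=\frac{\bar r}{\sqrt\delta\,(\bar\chi+\lambda\varrho)} .
\]
Distinguishing whether $C(1+|\beta_j^*|)\le\eta|Z_j|$, we obtain
\[
N_j^q\mathbf 1\{N_j>R\}\le(a'+\eta)^q|Z_j|^q\mathbf 1\{|Z_j|>R'\}+C_\eta(1+|\beta_j^*|)^q\mathbf 1\{|\beta_j^*|>R'\},
\]
where $R'\to\infty$ with $R$. The average of the last term is small for large $R$, since $\E|\beta|^q<\infty$. By part (a) and~\eqref{e:jump}, the estimate itself satisfies, for large $R$,
\[
\PP\Big(\frac1p\sum_jN_j^q\mathbf 1\{N_j>R\}\ge u+\eta\Big)\le\exp\Big(-\frac{(1-o(1))(up)^{2/q}}{2(a'+\eta)^2}\Big).
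\]
The case $q=2$ of Theorem~\ref{t:lln} handles the bounded test $N^q\mathbf 1\{N\le R\}$. Together these prove the upper bound in (c).

For Theorem~\ref{t:lln} with $q>2$, the test $\Psi\mathbf 1\{N\le R,|\beta|\le R\}$ is bounded. The remainder is at most $C(N^q\mathbf 1\{N>R\}+|\beta|^q\mathbf 1\{|\beta|>R\})$ in absolute value. The same estimate therefore completes the proof of that theorem.

\subsection{The lower bound at the slower speed}
Choose $w_0$ with $b(w_0)=((t+\eta)p)^{1/q}$, and restrict $w_1$ to $[w_0,w_0+1]$. By~\eqref{e:mu}, this interval has $\bar\mu(\cdot|\beta_1^*)$-probability
\[
\exp\Big(-(1+o(1))\frac{((t+\eta)p)^{2/q}}{2a^2}\Big).
\]
Draw the other coordinates from $\bar\mu(\cdot|\beta_j^*)$. The seven functions in (b) have finite moments of order $2q/(q+2)$, which lies in $(1,2)$ and is at most $q/2$. By the Marcinkiewicz--Zygmund strong law and Fubini's theorem, their averages are within $o(p^{1/q-1/2})$ of their means in probability. The first coordinate adds only $O(p^{2/q-1})$.

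Hence, with conditional probability at least $1/2$, the condition in (b) holds for a sequence $\varepsilon_p$ with $p\varepsilon_p^2=o(p^{2/q})$, and also $p^{-1}\sum_jN_j^q\ge\E|\bar\Gamma-\beta|^q+t$. Integrate the bound in (b) over this set and let $\eta\downarrow0$. This proves (c). \qed

\end{document}
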